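# The optimal rate of convergence to the oracle distribution in sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Lahiri [*Ann. Statist.* **41** (2013) 1232–1259] studied how fast the Adaptive LASSO approaches its oracle normal distribution, using the rate $n^{-1/2}$ of oracle least squares as the benchmark. We ask how fast an arbitrary estimator can approach the same distribution. We treat one linear contrast, a bounded number of nonzero coefficients, a regular design, and i.i.d. errors with 24 moments that satisfy a uniform Cramér condition. When the least squares weights of the contrast are constant, the minimax Kolmogorov distance has exact order $n^{-1/2}$. When they stay away from constant, as they do for a slope, the exact order is $n^{-1}$ for skewed weights and $n^{-4/3}$ for nearly symmetric weights. Between these two regimes we find the rate up to a factor $(\log n)^2$. The bounds $n^{-1}$ and $n^{-4/3}$ cannot be beaten even if the support and the error distribution are known. Under conditions that ensure variable selection, which allow $p>n$, they are attained by a correction of least squares on the variables selected by the Adaptive LASSO.

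## 1. Introduction

Let the responses follow the linear model
$$
y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,
\tag{1.1}
$$
with nonrandom $x_i\in\mathbb R^p$ and i.i.d. errors having distribution $F$, mean zero and variance $\sigma^2$. Given an initial estimator $\tilde\beta$, the Adaptive LASSO (ALASSO) of Zou (2006) is
$$
\hat\beta=\operatorname*{argmin}_{u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-x_i'u)^2+\lambda_n\sum_{j=1}^p|\tilde\beta_j|^{-\gamma}|u_j| .
\tag{1.2}
$$
For suitable $\lambda_n,\gamma>0$ it has the oracle property of Fan and Li (2001). That is, it finds the support $I$ of $\beta$, and it shares the normal limit of the ordinary least squares (OLS) estimator computed with $I$ known.

Chatterjee and Lahiri (2013) showed that the distance from the ALASSO distribution to this limit is of the order of $n^{-1/2}$ plus two terms caused by the penalty. They call the rate optimal when it reduces to $n^{-1/2}$, the rate of the oracle OLS estimator. Their lower bound concerns the ALASSO alone. It leaves open whether $n^{-1/2}$ is a limit for all estimators and, if not, what the limit is.

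To state the answer, fix a contrast $\theta=d'\beta$. The error of the oracle OLS estimator is proportional to $\sum a_i\varepsilon_i$, where the weights $a_i$ depend only on $d$, $I$ and the design, and $\sum a_i^2=1$. Put $s_3=\sum a_i^3$. Suppose that $|I|$ is bounded and that the design and the errors satisfy the conditions of Section 2. The worst-case distances to the oracle distribution then have the following exact orders.

| Weights | Oracle OLS | Best estimator |
|---|---|---|
| constant | $n^{-1/2}$ | $n^{-1/2}$ |
| away from constant, $\lvert s_3\rvert\asymp n^{-1/2}$ | $n^{-1/2}$ | $n^{-1}$ |
| away from constant, $s_3=O(n^{-5/6})$ | $\lvert s_3\rvert+n^{-1}$ | $n^{-4/3}$ |

The middle column comes from the classical Edgeworth expansion, and the last column is proved here. For a slope, an estimator that has to select the variables can thus be closer to the oracle distribution, by a power of $n$, than the oracle estimator itself. The last row covers centered Gaussian covariates, such as those in the simulations of Chatterjee and Lahiri (2013).

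The exponent $4/3$ has a simple heuristic explanation. If the errors have excess kurtosis $\delta>0$, the OLS estimator has a fourth cumulant of order $\delta/n$. It is also inefficient, and the residuals can be used to lower its variance by an amount of order $\delta^2$. The saved variance can be put back as noise chosen to cancel the unwanted cumulants. But noise of variance $\delta^2$ has fourth cumulant at least $-2\delta^4$. Cancellation therefore fails when $\delta^4\ll\delta/n$. The worst case is $\delta\asymp n^{-1/3}$, which leaves an error $n^{-4/3}$.

The upper bound carries out this plan for unknown $F$. The lower bound shows that no other plan does better. Its main tool is a fourth-order expansion of a posterior density, tested against bounded functions that vanish to orders two, three and four.

Section 2 gives the conditions and Section 3 the minimax rates. Section 4 constructs the estimator for a given support, and Section 5 combines it with the ALASSO. All proofs are in Section 6.

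We end with the related literature. Das, Gregory and Lahiri (2019) also take $n^{-1/2}$ as the best rate of oracle normal approximation. Das, Chatterjee and Lahiri (2019) prove the bound $O(n^{-1/2})$ for estimators that equal the oracle OLS estimator with high probability, such as SCAD, MCP and post-selection OLS. Pötscher and Schneider (2009) show that the oracle approximation is not uniform without a lower bound on the nonzero coefficients. Sums with vanishing third cumulant can be within $O(n^{-1})$ of normality; see, for example, Johnston (2023). Pivots can be brought closer to normality by transformation [Abramovitch and Singh (1985), Hall (1992)], but a transformed pivot involves the unknown parameter and is not the error of an estimator.

Our lower bound is a higher-order relative of the convolution theorem of Hájek (1970). Bayes arguments for higher-order optimality appear in Bickel, Götze and van Zwet (1985). The result for constant weights is in the spirit of Pfanzagl (1979) and is included to complete the classification. Two ingredients of the construction are also known. Powers of residuals can improve on OLS under nonnormal errors [Im and Schmidt (2008)], and cumulants can be estimated without bias from residuals [McCullagh and Pregibon (1987)]. To our knowledge, the minimax rates $n^{-1}$ and $n^{-4/3}$ are new.

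## 2. Preliminaries and the regularity conditions

### 2.1. Theoretical set up

The design matrix $X$, the dimension $p$, the support $I$ and the vector $d$ may depend on $n$. Let $p_0=|I|$, let $X_I$ consist of the columns of $X$ indexed by $I$, and assume that $d_I\ne0$. Define
$$
\tau_n^2=d_I'(X_I'X_I)^{-1}d_I,\qquad a=\tau_n^{-1}X_I(X_I'X_I)^{-1}d_I,\qquad s_k=\sum_{i=1}^na_i^k .
$$
Then $s_2=1$, and the oracle OLS estimator $\bar\theta$ satisfies
$$
(\bar\theta-\theta)/\tau_n=T:=a'\varepsilon .
$$
The distance of an estimator $\hat\theta$ from the oracle distribution is
$$
\Delta_n(\hat\theta;\beta,F)=\sup_{x\in\mathbb R}\Big|\mathbf P_{\beta,F}\Big(\frac{\hat\theta-\theta}{\tau_n}\le x\Big)-\Phi\Big(\frac x\sigma\Big)\Big| .
$$
Up to a factor of two, this is the distance used by Chatterjee and Lahiri (2013) for a single contrast.

Fix $K\ge2$, $b\in[0,1/2)$ and $r\ge24$, and let $M$ be a sufficiently large constant depending on $r$. With $\iota=\sqrt{-1}$, set
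$$
\Theta_n=\{\beta:\ \beta_j=0\text{ for }j\notin I,\ \ K^{-1}n^{-b}\le|\beta_j|\le K\text{ for }j\in I\},
$$
$$
\mathcal F=\Big\{F:\ \mathbf E\varepsilon_1=0,\ \ \mathbf E|\varepsilon_1|^r\le M,\ \ \sup_{|t|\ge1}|\mathbf Ee^{\iota t\varepsilon_1}|\le1-M^{-1}\Big\}.
$$
The last requirement implies $\sigma^2\ge2/M$. We study
$$
\Delta_n^*=\inf_{\hat\theta}\ \sup_{\beta\in\Theta_n,\ F\in\mathcal F}\Delta_n(\hat\theta;\beta,F).
$$
The infimum runs over all estimators. They may be randomized and may use $I$.

### 2.2. Conditions

**(C.1)** $p_0\le K$, and the smallest eigenvalue of $n^{-1}X_I'X_I$ is at least $1/K$.

**(C.2)** $n^3\sum_ia_i^8\le K$.

**(C.3)** $\sum_i(a_i-\bar a)^2\ge1/K$, where $\bar a=n^{-1}\sum_ia_i$.

Given (C.1), condition (C.2) holds for some $K$ when the relevant covariates have bounded empirical eighth moments. It implies $|s_3|=O(n^{-1/2})$. Condition (C.3) keeps the weights away from constant. If the true model has an intercept and $\theta$ does not involve it, then $\bar a=0$ and (C.3) is automatic.

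Below, $c$ and $C$ denote positive constants that depend only on the constants in the conditions. All statements are for sufficiently large $n$.

## 3. Optimal rates of convergence to the oracle distribution

We begin with the upper bound.

**Theorem 3.1.** *Under (C.1)–(C.3),*
$$
\Delta_n^*\le C\big(n^{-4/3}+n^{-1/2}|s_3|\big).
$$

The next theorem applies to every estimator. It assumes no equivariance, unbiasedness or stochastic expansion.

**Theorem 3.2.** *Suppose that (C.1) and (C.2) hold.*

*(a) There is an $F_n\in\mathcal F$, with unit variance and with third and fourth cumulants of order $n^{-1/3}$, such that*
$$
\inf_{\hat\theta}\sup_{\beta\in\Theta_n}\Delta_n(\hat\theta;\beta,F_n)\ge c\big(n^{-4/3}+s_3^2\big).
$$

*(b) Moreover, $\Delta_n^*\ge c\,n^{-1/2}|s_3|(\log n)^{-2}$.*

Part (a) involves a single error distribution, so the estimator is allowed to know it. The following result shows that (C.3) cannot be dropped from Theorem 3.1.

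**Theorem 3.3.** *If (C.1) holds and $a_1=\dots=a_n=n^{-1/2}$, then $\Delta_n^*\asymp n^{-1/2}$.*

This is the case of the mean response at the average covariate in a model with an intercept. For weights that stay away from constant, the first two theorems give the following.

**Corollary 3.4.** *Under (C.1)–(C.3),*
$$
\Delta_n^*\asymp n^{-1}\ \text{ if }|s_3|\asymp n^{-1/2},\qquad
\Delta_n^*\asymp n^{-4/3}\ \text{ if }s_3=O(n^{-5/6}).
$$
*For every value of $s_3$, the bound of Theorem 3.1 is sharp up to a factor $(\log n)^2$.*

**Remark 1.** The two sharp regimes cover the usual designs. For a difference of two means, the rate is $n^{-4/3}$ with equal group sizes, and $n^{-1}$ when the ratio of the sizes tends to a finite positive limit other than one.

Next let $I$ and $d_I$ be fixed, and let the rows of $X_I$ be independent copies of a vector $x$ with eight finite moments and nonsingular $\mathbf Exx'$. Suppose that $U=d_I'(\mathbf Exx')^{-1}x$ is nondegenerate. Then (C.1)–(C.3) hold eventually for some $K$, almost surely. By the law of the iterated logarithm,
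$$
\sqrt n\,s_3=\mathbf EU^3/(\mathbf EU^2)^{3/2}+O\big((n^{-1}\log\log n)^{1/2}\big).
$$
For almost every such design the rate is therefore $n^{-1}$ if $\mathbf EU^3\ne0$, and $n^{-4/3}$ if $\mathbf EU^3=0$.

**Remark 2.** These results concern the distribution of the estimator itself. They make no claim about studentized statistics or their bootstrap approximations. We have not closed the logarithmic gap between the two regimes, and we do not treat growing $p_0$.

## 4. A corrected estimator

In this section $I$ is given. Let $\kappa_k$ be the $k$th cumulant of $F$, and put
$$
\rho=n^{-1/3}+\sqrt n\,|s_3| .
$$
Under (C.2), $\rho$ is bounded. The rate in Theorem 3.1 is $\rho/n$.

### 4.1. Local estimates of cumulants

A *cell* is a set of $m=48(p_0+1)$ observations. The *weight* of a product $\kappa_{k_1}\cdots\kappa_{k_l}$, with all $k_j\ge2$, is $k_1+\dots+k_l$.

**Lemma 4.1.** *For each cell and each product $\pi$ of weight $k\le12$, there is a homogeneous polynomial $Q^\pi$ of degree $k$ in the responses of the cell with the following properties. Its coefficients depend only on $X_I$ and are bounded in terms of $p_0$. Its value does not depend on $\beta_I$. Finally,*
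$$
\mathbf EQ^\pi=\pi,\qquad \operatorname{Cov}\Big(\sum_{i\in\mathrm{cell}}\varepsilon_i,\ Q^{\kappa_k}\Big)=\kappa_{k+1}.
$$

Relabel the observations so that $a_1\le\dots\le a_n$. Let $N=\lfloor n/(4m)\rfloor$, and cut the first $4Nm$ observations into consecutive cells $g=1,\dots,4N$. For $j=0,1,2,3$, *block* $j$ consists of the cells with $g\equiv j\pmod4$. The leftover observations join block 0. Write $T=T_0+T_1+T_2+T_3$ for the corresponding decomposition.

### 4.2. The construction

**Step 1: pilot estimates.** For $2\le k\le12$, let $\hat\kappa_k$ be the average of $Q_g^{\kappa_k}$ over block 1, truncated to a fixed bounded interval that contains $\kappa_k$ for all $F\in\mathcal F$. For a large constant $A$, define $u=(u_3,u_4,u_5)'$ and $v_*$ by
$$
u_3=-\frac{\rho\hat\kappa_3}A,\quad
u_4=-\rho\operatorname{sgn}(\hat\kappa_4)\mathbf 1(|\hat\kappa_4|>A\rho),\quad
u_5=-\frac{\rho\hat\kappa_5}A,\quad
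v_*=\sum_{k=3}^5|u_k\hat\kappa_k| .
$$

**Step 2: lowering the variance.** Let $\bar a_g$ be the average of the $a_i$ in cell $g$, and $a^\circ$ their average in block 3. With sums over the cells of block 3, put
$$
w_g=\frac{\bar a_g-a^\circ}{\sum_{g'}(\bar a_{g'}-a^\circ)^2},\qquad
W_k=\sum_gw_gQ_g^{\kappa_{k-1}},\quad k=3,4,5 .
$$
Since $\sum w_g=0$, the vector $W=(W_3,W_4,W_5)'$ has mean zero. Let $\Gamma=\operatorname{Cov}(W,T)$ and $\Sigma=\operatorname{Cov}(W)$. For fixed $u$, adding $u'W$ to $T$ lowers the variance by
$$
v=-2u'\Gamma-u'\Sigma u .
$$

**Step 3: estimating the saving.** The entries of $\Gamma$ and $\Sigma$ are known linear combinations of products $\pi$ of weight at most 8. Replace each $\pi$ by the average of $Q_g^\pi$ over block 2. This gives unbiased estimates $\tilde\Gamma$ and $\tilde\Sigma$. Put $\tilde v=-2u'\tilde\Gamma-u'\tilde\Sigma u$.

Still holding $u$ fixed, define
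$$
\Lambda=\operatorname{cum}_3(T+u'W)+3\operatorname{Cov}(T,\tilde v).
\tag{4.1}
$$
This is a known polynomial in $u$ and $\kappa_2,\dots,\kappa_{12}$. Let $\hat\Lambda$ be its value at $u$ and $\hat\kappa_2,\dots,\hat\kappa_{12}$.

**Step 4: adding noise.** Set
$$
\omega=\{s_4|\hat\kappa_4|\mathbf 1(u_4\neq0)\}^{1/4},\qquad v_0=v_*/4+\omega^2 .
$$
Given the data, draw three independent centered variables.

- $\xi_2$ is normal with variance $(\tilde v-v_0)_+$.
- $\xi_3=J(\Pi-\mathbf E\Pi)$, where $J=-4\hat\Lambda/v_*$ and $\Pi$ is Poisson with mean $v_*/(4J^2)$. If $\hat\Lambda=0$, take $\xi_3\sim N(0,v_*/4)$ instead. In both cases $\xi_3$ has variance $v_*/4$ and third cumulant $-\hat\Lambda$.
- If $\hat\kappa_4>0$, then $\xi_4=\pm\sqrt2\,\omega$ with probability $1/4$ each. Otherwise $\xi_4=\pm2\omega$ with probability $1/8$ each. The remaining mass is at zero. Thus $\xi_4$ has variance $\omega^2$ and fourth cumulant $-s_4\hat\kappa_4\mathbf 1(u_4\ne0)$.

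Lemma 6.2 shows that $v_*>0$ whenever $\hat\Lambda\neq0$, so $\xi_3$ is well defined. With $\xi=\xi_2+\xi_3+\xi_4$, the corrected estimator is
$$
\theta^\dagger_I=\bar\theta+\tau_n(u'W+\xi).
\tag{4.2}
$$

**Theorem 4.2.** *Assume (C.1)–(C.3), and let $A$ be a sufficiently large constant depending on $K$ and $M$. Uniformly over $\beta\in\Theta_n$ and $F\in\mathcal F$,*
$$
\Delta_n(\theta_I^\dagger;\beta,F)\le C\rho/n .
$$
*Moreover, $\theta^\dagger_I$ is unbiased and has variance $\tau_n^2\{\sigma^2+O(\rho/n)\}$.*

This contains Theorem 3.1. The randomization is not needed for the bound on $\Delta_n$; see Remark 3 in Section 6.3.

## 5. Results for unknown support, including the $p>n$ case

Let $\hat I$ be the support of the ALASSO estimator (1.2). Compute (4.2) with $\hat I$ in place of $I$, and use $d'\hat\beta$ whenever this is undefined. We need one more condition.

**(C.4)** For some $\eta\in(0,1/2-b)$:

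1. $\max_{j\le p}n^{-1}\sum_ix_{ij}^2\le K$ and $p\le Kn^{r\eta-4/3}$;
2. $\mathbf P(\sqrt n\|\tilde\beta-\beta\|_\infty>n^\eta)=O(n^{-4/3})$, uniformly over $\Theta_n\times\mathcal F$;
3. $\lambda_nn^{b\gamma-1/2}=O(1)$ and $\lambda_nn^{(\gamma-1)/2-\eta(1+\gamma)}\to\infty$.

Given the first part, the second holds for the OLS estimator when the diagonal of $(n^{-1}X'X)^{-1}$ is bounded. For $p>n$, it holds for a suitably tuned LASSO under the restricted eigenvalue condition of Bickel, Ritov and Tsybakov (2009). As an example, take $b=0$, $\gamma=1$ and $\lambda_n\asymp n^{1/4}$. Then $r=24$ and $\eta=1/9$ allow $p$ of order $n^{4/3}$.

**Theorem 5.1.** *Under (C.1)–(C.4), with $A$ as in Theorem 4.2,*
$$
\sup_{\beta\in\Theta_n,\,F\in\mathcal F}\Delta_n(\theta^\dagger_{\hat I};\beta,F)\le C\big(n^{-4/3}+n^{-1/2}|s_3|\big).
$$

The rates in Corollary 3.4 are therefore attained without knowledge of $I$ or $F$.

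## 6. Proofs

### 6.1. Notation

We write $x\lesssim y$ for $x\le Cy$, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The standard normal density is $\phi$, and $H_j$ is the monic Hermite polynomial of degree $j$. By (C.2) and Hölder's inequality,
$$
\sum_i|a_i|^k\lesssim n^{1-k/2}\quad(1\le k\le8),\qquad a_{\max}:=\max_i|a_i|\lesssim n^{-3/8},\qquad s_4\ge n^{-1}.
\tag{6.1}
$$

For the upper bound we use the functions
$$
\mathcal E(t;k_2,k_3,k_4)=\exp\{-k_2t^2/2+k_3(\iota t)^3/6\}\,(1+k_4t^4/24).
$$
We always have $k_2\ge0$ and $|k_4|\lesssim1/n$. In this range $\mathcal E$ is Lipschitz in its three parameters, with constant $C(t^2+|t|^7)$. Multiplying two such functions adds their parameters, up to an error $O(t^8/n^2)$.

For the lower bounds, let $\beta_0$ equal one on $I$ and zero elsewhere. Consider the line
$$
\beta_I(h)=\beta_{0,I}+h\tau_n^{-1}(X_I'X_I)^{-1}d_I,
$$
with zeros outside $I$. By (C.1), it lies in $\Theta_n$ for $|h|\le c\sqrt n$. Subtract $X\beta_0$ from the responses and put $\hat h=(\hat\theta-d'\beta_0)/\tau_n$. Then
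$$
y=ha+\varepsilon,\qquad(\hat\theta-\theta)/\tau_n=\hat h-h .
\tag{6.2}
$$

By linear independence of the $H_j$, there is a smooth, compactly supported $\psi$ with
$$
\int\psi H_j\phi=0\quad(j=0,1,2),\qquad\int\psi H_j\phi=1\quad(j=3,4).
$$
For small $\delta\ge0$, let $F_\delta$ have density $(1+\delta\psi)\phi$. This density lies between $\phi/2$ and $2\phi$, so $F_\delta\in\mathcal F$. It has mean zero, variance one and $\kappa_3=\kappa_4=\delta$.

Put $\ell=\log(1+\delta\psi)$. This function and each of its derivatives are uniformly $O(\delta)$. Integration by parts shows that, under $F_\delta$,
$$
\mathbf E\ell'(\varepsilon_1)=0,\qquad\mathbf E\ell''(\varepsilon_1)=O(\delta^2),\qquad\mathbf E\ell^{(k)}(\varepsilon_1)=\delta+O(\delta^2)\quad(k=3,4).
\tag{6.3}
$$
Let $Z_k=\sum_ia_i^k\ell^{(k)}(\varepsilon_i)$. By (6.1),
$$
\|Z_k-\mathbf EZ_k\|_2\lesssim\delta n^{(1-k)/2},\qquad k\le4 .
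\tag{6.4}
$$
If $h$ has the prior $N(0,L^2)$, its posterior density is proportional to $e^{-V(h)}$, where
$$
V(h)=\frac{h^2}{2L^2}+\frac{|y-ha|^2}2-\sum_i\ell(y_i-ha_i).
$$
At the true $h$, we have $V'(h)=h/L^2-T+Z_1$.

### 6.2. Auxiliary results

**Proof of Lemma 4.1.** Split the cell into 12 groups of size $4(p_0+1)$. In one group, let $P$ be the projection onto the span of the constant vector and the restricted columns of $X_I$. Its trace is at most $p_0+1$, so $P_{ii}\le1/4$ for some $i$.

Normalize the $i$th column of $\mathrm{Id}-P$ to a unit vector $q$, and let $z=q'y=q'\varepsilon$ on that group. Then $q_i\ge\sqrt3/2$, and for $k\ge2$,
$$
\sum_jq_j^k\ge(3/4)^{k/2}-(1/4)^{k/2}>0 .
\tag{6.5}
$$
The variable $z$ has mean zero and $k$th cumulant $\kappa_k\sum_jq_j^k$.

We show by induction on $k$ that any $k$ of the twelve variables $z$ suffice to estimate any product of weight $k$ without bias. For a product with several factors, multiply the statistics for the factors, computed from disjoint sets of groups. For $\kappa_k$ itself, note that $\mathbf Ez^k$ equals $\kappa_k\sum_jq_j^k$ plus a bounded linear combination of products of weight $k$ with several factors. Subtract the estimates of those products from $z^k$, and divide by the sum in (6.5).

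The resulting polynomials are unchanged when a constant is added to all the errors. Thus $\mathbf EQ^{\kappa_k}=\kappa_k$ even when $F$ is not centered. For compactly supported $F$, apply this to the law proportional to $e^{sx}F(dx)$ and differentiate at $s=0$. This gives the covariance identity. Both sides of that identity are polynomials in the moments of order at most 13, so it extends to $\mathcal F$ by truncation. $\square$

**Lemma 6.1.** *Let $S=\sum S_g$ be a sum of independent centered variables with $\sum\mathbf ES_g^4\lesssim n^{-1}$ and $\sum\mathbf E|S_g|^5\lesssim n^{-3/2}$. If $k_j$ is the $j$th cumulant of $S$, then for all real $t$,*
$$
|\mathbf Ee^{\iota tS}-\mathcal E(t;k_2,k_3,k_4)|\lesssim n^{-3/2}(|t|^5+t^8).
$$

**Proof.** We have $\max_g\mathbf ES_g^2\lesssim n^{-3/5}$. For $|t|\le n^{1/4}$, the characteristic function of $S_g$ thus has modulus at least $1/2$, and the fifth derivative of its logarithm is $O(\mathbf E|S_g|^5)$. Expand the logarithms to fourth order, and use $e^x=1+x+O(x^2)$ for bounded $x$. For $|t|>n^{1/4}$ the left side is $O(1+t^4/n)$, which is within the stated bound. $\square$

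**Lemma 6.2.** *Under the conditions of Theorem 4.2:*

*(i) The sum of $a_i^2$ over each block is $1/4+o(1)$. Also $\sum_g|w_g|^k\lesssim n^{1-k/2}$ for $1\le k\le8$, and $\Gamma_k=\kappa_k+O(n^{-3/4})$ for $k=3,4,5$.*

*(ii) $\mathbf E(v_0-v)_+\le\mathbf E(v_0-\tilde v)_+\lesssim\rho/n$.*

*(iii) $\hat\Lambda^2\lesssim v_*\rho/n$ and $\mathbf E|\hat\Lambda-\Lambda|\lesssim\rho/n$.*

**Proof.** (i) The $a_i$ are sorted. For $|x|\le a_{\max}$, the sequence $(a_i-x)^2$ therefore has total variation $O(a_{\max}^2)$. Its sum over any block is thus one quarter of its full sum, up to $O(a_{\max}^2)$. Taking $x=0$ gives the first claim.

The oscillations of $a_i$ within the cells add up to at most $2a_{\max}$. Taking $x=a^\circ$ and using (C.3), we find that the denominator of $w_g$ is bounded below. Hence $|w_g|\lesssim|\bar a_g|+n^{-1/2}$, and the second claim follows from (6.1). Finally, $\sum w_g\bar a_g=1$, so Lemma 4.1 gives
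$$
\Gamma_k=\kappa_k+O\big(a_{\max}\max_g|w_g|\big)=\kappa_k+O(n^{-3/4}).
$$

(ii) By (i), the linear combinations that define $\Gamma$ and $\Sigma$ have bounded coefficients. Put $e_k=|\tilde\Gamma_k-\hat\kappa_k|$. Then $\|e_k\|_4\lesssim n^{-1/2}$ and $\mathbf E\|\tilde\Sigma-\Sigma\|^2\lesssim1/n$.

The definition of $u$ gives $|u|\lesssim\rho$ and $|u|^2\le Cv_*/A$. When $u_4\ne0$, we also have
$$
\frac{\omega^4}{v_*^2}\le\frac{s_4}{\rho^2|\hat\kappa_4|}\le\frac{s_4}{A\rho^3}\le\frac CA ,
$$
because $n\rho^3\ge1$. These constants $C$ do not depend on $A$. Fix $A$ so large that
$$
(\|\Sigma\|+1)|u|^2\le v_*/2\qquad\text{and}\qquad v_0\le v_*/2 .
$$
Since $\|\tilde\Sigma\|\le\|\Sigma\|+1+\|\tilde\Sigma-\Sigma\|^2$ and $\sum_k u_k\hat\kappa_k=-v_*$,
$$
v_0-\tilde v\le\sum_{k=3}^5|u_k|(2e_k-|\hat\kappa_k|)+|u|^2\|\tilde\Sigma-\Sigma\|^2 .
$$
For $k=3,5$, the summand is at most $\rho e_k^2/A$. For $k=4$, it is at most $2\rho e_4\mathbf 1(2e_4>\rho)\le16\rho^{-2}e_4^4$. Therefore
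$$
\mathbf E(v_0-\tilde v)_+\lesssim\rho/n+\rho^{-2}n^{-2}\lesssim\rho/n .
$$
The first inequality in (ii) is Jensen's inequality, applied conditionally on block 1.

(iii) Both terms of (4.1) are sums over cells, apart from the contribution of the leftover observations to $\kappa_3s_3$. By (6.1) and (i),
$$
\Lambda=\kappa_3s_3+n^{-1/2}q(u,\kappa_2,\dots,\kappa_{12}),
$$
where $q$ is a polynomial of bounded degree, with bounded coefficients, that vanishes at $u=0$. The coefficient of the term linear in $u_4$ is
$$
\sqrt n\,\{3\operatorname{cum}(T,T,W_4)-6\operatorname{Cov}(T,\tilde\Gamma_4)\}.
$$
It has weight five, so it is a linear combination of $\kappa_5$ and $\kappa_2\kappa_3$. Since $|s_3|\le\rho n^{-1/2}$ and the $\hat\kappa_k$ are bounded,
$$
|\hat\Lambda|\lesssim n^{-1/2}\big\{\rho(|\hat\kappa_3|+|\hat\kappa_5|)+|u|^2\big\}.
$$
Square this, and use $\rho(\hat\kappa_3^2+\hat\kappa_5^2)\le Av_*$ and $|u|^4\lesssim\rho^2v_*$. This gives the first claim. The second follows from
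$$
|\hat\Lambda-\Lambda|\lesssim\rho n^{-1/2}\sum_{k=2}^{12}|\hat\kappa_k-\kappa_k|,
$$
because $\|\hat\kappa_k-\kappa_k\|_2\lesssim n^{-1/2}$ when $r\ge24$. $\square$

**Lemma 6.3.** *Assume (C.2). In model (6.2), let $F=F_\delta$, where $\delta\ge n^{-1/2}$ is sufficiently small, and let $h\sim N(0,\delta^{-2})$. There are statistics $\tilde h,D_1,\dots,D_4$ such that the posterior density $p_y$ of $\tilde h-h$ satisfies*
$$
\mathbf E\int\Big|p_y-\phi\Big(1+\sum_{j=1}^4D_jH_j\Big)\Big|\lesssim\delta^4 .
$$
*Furthermore, $|D_1|+|D_3|\lesssim\delta^2$, $|D_4|\lesssim\delta^3$, and*
$$
\|D_2\|_2\lesssim\delta^2,\qquad\|D_3-\delta s_3/6\|_2\lesssim\delta^3,\qquad\|D_4-\delta s_4/24\|_2\lesssim\delta^4 .
$$

**Proof.** We have $V''=1+O(\delta)$ everywhere. Let $\tilde h$ minimize $V$. Then $|\tilde h-h|\le2|V'(h)|$, so $\|\tilde h-h\|_2\lesssim1$ by (6.3) and (6.4).

For $k=2,3,4$, put $B_k=\sum_ia_i^k\ell^{(k)}(y_i-\tilde ha_i)$. By (6.1),
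$$
|B_k|\lesssim\delta n^{1-k/2}\le\delta^{k-1},\qquad|B_k-Z_k|\lesssim\delta n^{(1-k)/2}|\tilde h-h| .
$$
Together with (6.3) and (6.4), this yields
$$
\|B_2\|_2\lesssim\delta^2,\qquad\|B_k-\delta s_k\|_2\lesssim\delta^k\quad(k=3,4).
$$

The density $p_y(x)$ is proportional to $\phi(x)e^{P(x)}$, where $P(x)=x^2/2+V(\tilde h)-V(\tilde h-x)$. Taylor's theorem gives both $|P(x)|\le x^2/8$ and
$$
P(x)=(B_2-\delta^2)\frac{x^2}2+B_3\frac{x^3}6+B_4\frac{x^4}{24}+O(\delta^4|x|^5).
$$
Now $|e^P-1-P|\le P^2e^{x^2/8}$, and the normalizing constant is bounded below. Hence
$$
\int\Big|p_y-\phi\Big(1+P-\int P\phi\Big)\Big|\lesssim B_2^2+\delta^4 .
$$
Writing the powers of $x$ in terms of Hermite polynomials proves the lemma, with
$$
D_1=\frac{B_3}2,\qquad D_2=\frac{B_2-\delta^2}2+\frac{B_4}4,\qquad D_3=\frac{B_3}6,\qquad D_4=\frac{B_4}{24}.\qquad\square
$$

### 6.3. Proofs of the main results

**Proof of Theorems 3.1 and 4.2.** The normalized error of $\theta_I^\dagger$ is $S=T+u'W+\xi$. Conditioning on block 1 gives $\mathbf ES=0$ and
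$$
\mathbf ES^2=\sigma^2-\mathbf Ev+\mathbf E\max(v_0,\tilde v)=\sigma^2+\mathbf E(v_0-\tilde v)_+ .
$$
Lemma 6.2(ii) now gives the claim about the variance.

Let $\mathbf E_1$ denote expectation given block 1, and let $\chi_j$ be the characteristic function of $T_j$. Block 0 is not used in the correction, so
$$
\mathbf Ee^{\iota tS}=\chi_0(t)\,\mathbf E\big[e^{\iota tT_1}\Psi(t)\big],
\tag{6.6}
$$
where
$$
\Psi(t)=\mathbf E_1e^{\iota t(T_3+u'W)}\cdot\mathbf E_1e^{\iota t\xi_3}\cdot\mathbf E_1e^{\iota t\xi_4}\cdot\mathbf E_1e^{\iota tT_2-t^2(\tilde v-v_0)_+/2}.
$$
Write $\Psi_1\approx\Psi_2$ if, for some fixed exponent $l$ and all $t$,
$$
\mathbf E|\Psi_1(t)-\Psi_2(t)|\lesssim(\rho/n)(t^2+|t|^l).
$$
Note that $n^{-3/2}\le\rho/n$. We approximate the four factors of $\Psi$ in turn. Cumulants and covariances that involve $u$ are conditional on block 1.

*First factor.* Lemmas 6.1 and 6.2(i) give
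$$
\mathbf E_1e^{\iota t(T_3+u'W)}\approx\mathcal E\big(t;\operatorname{Var}T_3-v,\ \operatorname{cum}_3(T_3+u'W),\ \operatorname{cum}_4T_3\big).
$$
Here we used that adding $u'W$ changes the fourth cumulant by $O(|u|/n)$.

*Second and third factors.* The logarithm of $\mathbf E_1e^{\iota t\xi_3}$ differs from $-v_*t^2/8-\hat\Lambda(\iota t)^3/6$ by $O(t^4\hat\Lambda^2/v_*)$, and by zero if $\hat\Lambda=0$. Both expressions have nonpositive real part. Lemma 6.2(iii) therefore gives
$$
\mathbf E_1e^{\iota t\xi_3}\approx\mathcal E(t;v_*/4,-\hat\Lambda,0).
$$
A Taylor expansion with error $O(\omega^6t^6)=O(n^{-3/2}t^6)$ gives
$$
\mathbf E_1e^{\iota t\xi_4}\approx\mathcal E\big(t;\omega^2,0,-s_4\hat\kappa_4\mathbf 1(u_4\ne0)\big).
$$

*Fourth factor.* The difference $(\tilde v-v_0)_+-(v-v_0)_+$ is at most $|\tilde v-v|$ in modulus. It differs from $\tilde v-v$ by at most $(v_0-\tilde v)_++(v_0-v)_+$. Also $\mathbf E(\tilde v-v)^2\lesssim\rho^2/n$. Taylor's theorem on $[0,\infty)$ and Lemma 6.2(ii) give
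$$
\mathbf E_1e^{\iota tT_2-t^2(\tilde v-v_0)_+/2}\approx e^{-t^2(v-v_0)_+/2}\Big\{\chi_2(t)-\frac{t^2}2\mathbf E_1\big[(\tilde v-v)e^{\iota tT_2}\big]\Big\}.
$$
Given block 1, $\tilde v-v$ is a sum over the cells of block 2 of independent centered variables $\zeta_g$, each with $L^2$ norm $O(\rho/n)$. Let $T^{(g)}$ be the part of $T$ from cell $g$, and let $\alpha_g^2=\sum_{i\in g}a_i^2$. Then
$$
\mathbf E_1\big[\zeta_ge^{\iota tT^{(g)}}\big]=\iota t\,\mathbf E_1[\zeta_gT^{(g)}]+O(t^2\alpha_g^2\rho/n),
$$
and the characteristic function of $T_2-T^{(g)}$ is $\chi_2(t)+O(t^2\alpha_g^2)$. Summing over $g$,
$$
\mathbf E_1\big[(\tilde v-v)e^{\iota tT_2}\big]\approx\iota t\operatorname{Cov}(T,\tilde v)\chi_2(t).
$$
Since $\operatorname{Cov}(T,\tilde v)^2\lesssim\rho^2/n$, Lemma 6.1 shows that the fourth factor is
$$
\approx\mathcal E\big(t;\operatorname{Var}T_2+(v-v_0)_+,\ \operatorname{cum}_3T_2+3\operatorname{Cov}(T,\tilde v),\ \operatorname{cum}_4T_2\big).
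$$

*The product.* Multiplying the four approximations gives $\Psi\approx\mathcal E(t;k_2,k_3,k_4)$, where
$$
\begin{aligned}
k_2&=\sigma^2-\operatorname{Var}(T_0+T_1)+(v_0-v)_+,\\
k_3&=-\operatorname{cum}_3(T_0+T_1)+(\Lambda-\hat\Lambda),\\
k_4&=-\operatorname{cum}_4(T_0+T_1)+s_4\{\kappa_4-\hat\kappa_4\mathbf 1(u_4\ne0)\}.
\end{aligned}
$$
The last term in each line has $L^1$ norm $O(\rho/n)$. For the first two lines this is Lemma 6.2. In the third, the expression in braces is at most $|\hat\kappa_4-\kappa_4|+A\rho$ in modulus. Dropping these terms leaves a nonrandom function. Applying Lemma 6.1 to $T_1$, we obtain
$$
\mathbf E\big[e^{\iota tT_1}\Psi(t)\big]\approx\mathcal E\big(t;\sigma^2-\operatorname{Var}T_0,-\operatorname{cum}_3T_0,-\operatorname{cum}_4T_0\big).
\tag{6.7}
$$

It remains to use block 0. Every characteristic function $f$ satisfies $1-|f(2t)|^2\le4(1-|f(t)|^2)$. On $\mathcal F$, this gives $|\mathbf Ee^{\iota t\varepsilon_1}|\le e^{-c\min(t^2,1)}$. For a large constant $C_1$, the indices with $|a_i|>C_1n^{-1/2}$ contribute at most $ns_4/C_1^2\le1/8$ to $\sum a_i^2$. By Lemma 6.2(i),
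$$
|\chi_0(t)|\le e^{-c\min(t^2,n)} .
\tag{6.8}
$$

Insert (6.7) into (6.6). Bound the error term by (6.8), and apply Lemma 6.1 to $\chi_0$ in the main term, noting that $\sigma^2-\operatorname{Var}T_0\ge c$. The result is
$$
\big|\mathbf Ee^{\iota tS}-e^{-\sigma^2t^2/2}\big|\lesssim(\rho/n)(t^2+|t|^l)e^{-c\min(t^2,n)} .
$$
Esseen's inequality [Petrov (1975), Chapter V] now gives
$$
\Delta_n\lesssim\int_{-n^2}^{n^2}\big|\mathbf Ee^{\iota tS}-e^{-\sigma^2t^2/2}\big|\frac{dt}{|t|}+n^{-2}\lesssim\rho/n .\qquad\square
$$

**Remark 3.** The noise can be generated from the data. Take one variable $z$, as in the proof of Lemma 4.1, from each cell with $g\equiv4\pmod 8$. Let $\zeta$ be the fractional part of their sum, and let $T'$ be the part of $T$ from these cells. Replace $\xi$ by the $\zeta$-quantile of its conditional law, truncated to $[-n^2,n^2]$. That law depends only on blocks 1 and 2.

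For $|t|>n^{1/4}$, the rest of block 0 still supplies a factor obeying (6.8). For $|t|\le n^{1/4}$, we have $|t|a_{\max}\to0$, while each $z$ has a coefficient of at least $\sqrt3/2$. Cramér's condition then gives $|\mathbf Ee^{\iota tT'+2\pi\iota k\zeta}|\le e^{-cn}$ for all integers $k\ne0$. Apply the Erdős–Turán inequality to the law of $\zeta$ weighted by $1$, by $2+\cos tT'$ and by $2+\sin tT'$. It shows that
$$
\sup_{0\le x\le1}\big|\mathbf E\big[e^{\iota tT'}\{\mathbf 1(\zeta\le x)-x\}\big]\big|\lesssim e^{-cn}.
$$
As a function of $\zeta$, the new $e^{\iota t\xi}$ has variation at most $2n^2|t|$. Integrating by parts, and using $\mathbf E\xi^2\lesssim1$ for the truncation, we see that $\mathbf Ee^{\iota tS}$ changes by $O(|t|n^{-2})$. The bound on $\Delta_n$ is therefore unaffected.

**Proof of Theorem 3.2(a).** Let $\delta=c_0n^{-1/3}$, with $c_0$ to be chosen. The constants below do not depend on $c_0$, although the required size of $n$ may. Fix an estimator, and put $\Delta=\sup_{\beta\in\Theta_n}\Delta_n(\hat\theta;\beta,F_\delta)$. We may assume that $\Delta\le\delta^2$, since otherwise the claim is immediate.

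Define
$$
G_2(x)=1-e^{-x^2/8},\qquad G_3(x)=x^3e^{-x^2/4},\qquad G_4(x)=G_2(x)^2,
$$
and write $\langle x\rangle=\min(|x|,1)$. All derivatives of these functions are bounded, and
$$
|G_k^{(j)}(x)|\lesssim\langle x\rangle^{k-j}\ \ (0\le j\le k),\qquad
|G_k^{(k)}(x)-G_k^{(k)}(0)|\lesssim\langle x\rangle,\qquad G_k^{(k)}(0)>0 .
$$
For $k=2,4$ we also have $G_k(x)\ge c\langle x\rangle^k$.

Apart from a constant term, each $G_k$ has a Fourier transform that is a sum of polynomials times $e^{-t^2}$ or $e^{-2t^2}$. Hence $G_k=f_k*\phi$, where $f_k$ is a constant plus a Schwartz function. In particular, $f_k$ has bounded variation and $\int f_k\phi=G_k(0)=0$.

Give $h$ the prior $N(0,\delta^{-2})$. The prior probability that $\beta(h)\notin\Theta_n$ is at most $2e^{-cn\delta^2}\le\delta^4$. Integration by parts therefore gives
$$
|\mathbf Ef_k(\hat h-h)|\lesssim\Delta+\delta^4 .
$$
Let $Y=\hat h-\tilde h$, with $\tilde h$ from Lemma 6.3. Any randomization used by the estimator leaves the posterior unchanged. Since $\int f_k(Y+x)H_j(x)\phi(x)\,dx=G_k^{(j)}(Y)$, that lemma gives
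$$
\Big|\mathbf E\Big[G_k(Y)+\sum_{j=1}^4D_jG_k^{(j)}(Y)\Big]\Big|\lesssim\Delta+\delta^4,\qquad k=2,3,4 .
\tag{6.9}
$$
Put $\nu_k=\mathbf E\langle Y\rangle^k$.

For $k=2$, (6.9) gives $\nu_2\lesssim\delta^2$, and hence $\nu_1\lesssim\delta$.

For $k=3$, the terms with $j=1,2,4$ have expectation $O(\delta^3)$. Since $G_3'''(0)=6$, the term with $j=3$ has expectation $\delta s_3+O(\delta^3)$. Also
$$
|\mathbf EG_3(Y)|\lesssim\nu_3\le(\nu_2\nu_4)^{1/2}\lesssim\delta\nu_4^{1/2}.
$$
Thus $\delta|s_3|\lesssim\Delta+\delta^3+\delta\nu_4^{1/2}$. Because $\Delta\le\delta^2$, this implies
$$
s_3^2\lesssim\Delta+\delta^4+\nu_4 .
\tag{6.10}
$$

For $k=4$, the term with $j=4$ has expectation $G_4^{(4)}(0)\delta s_4/24+O(\delta^4)$. Its leading part is positive, so it cannot cancel against $\mathbf EG_4(Y)\ge c\nu_4$. For the other terms, Young's inequality gives
$$
\sum_{j=1}^3|D_jG_4^{(j)}(Y)|\le\tfrac12G_4(Y)+C\big(D_1^4+D_2^2+|D_3|^{4/3}\big).
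$$
Using Lemma 6.3 and $s_4\ge1/n$, we obtain
$$
\nu_4+\delta/n\lesssim\Delta+\delta^4+(\delta|s_3|)^{4/3}.
\tag{6.11}
$$

Combine (6.10) and (6.11). By Young's inequality, $(\delta|s_3|)^{4/3}$ is at most an arbitrarily small multiple of $s_3^2$ plus $C\delta^4$. Therefore
$$
s_3^2+\delta/n\le C_2(\Delta+\delta^4),
$$
with $C_2$ independent of $c_0$. Choose $c_0^3=1/(2C_2)$. Then $C_2\delta^4=\delta/(2n)$, and so $\Delta\ge c(s_3^2+n^{-4/3})$. This proves (a) with $F_n=F_\delta$. $\square$

**Proof of Theorem 3.2(b).** Fix an estimator, and let $\Delta$ be its largest distance over $\Theta_n\times\mathcal F$. By (a), $\Delta\ge cn^{-4/3}$. Give $h$ the prior $N(0,L^2)$ with $L=n^{1/3}$. We compare $F_0$ with $F_\delta$, where now $\delta=c_1(n\log n)^{-1/2}$ and $c_1$ is small. Write $\mathbf E_0$ and $\mathbf E_\delta$ for the two joint expectations.

Under both laws $T$ is sub-Gaussian, uniformly in $n$. Let $t_n=C_3\sqrt{\log n}$ with $C_3$ large. Let $Y$ be the statistic $\hat h-a'y=(\hat h-h)-T$, truncated to $[-t_n,t_n]$.

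When $\beta(h)\in\Theta_n$, truncation occurs with probability $O(\Delta)$. The law of $T+Y$ given $h$ is then within $O(\Delta)$ of $\Phi$ in Kolmogorov distance. Integrate this bound over $[-2t_n,2t_n]$, and use the tails of $T$ outside that interval. Under both laws,
$$
|\mathbf E[H_k(T+Y)\mid h]|\lesssim\Delta t_n^k,\qquad k=1,2,3 .
\tag{6.12}
$$
The remaining values of $h$ have prior mass $O(e^{-cn^{1/3}})$. Since $|T+Y|\le|T|+t_n$, they contribute $o(\Delta)$ to each use of (6.12) below.

Put $R=h/L^2+Z_1$, so that $V'(h)=R-T$. For fixed $y$, we have $\partial_hT=-1$ and $\partial_hR=L^{-2}-Z_2$. Integration by parts in the posterior gives $\mathbf E[Y(fV'-\partial_hf)]=0$ for $f=1$ and for $f=R+T$. That is,
$$
\mathbf E[YT]=\mathbf E[YR],\qquad\mathbf E[Y(T^2-1)]=\mathbf E[Y(R^2-L^{-2}+Z_2)].
\tag{6.13}
$$

Under $F_0$ we have $Z_1=0$. The first identity and (6.12) give
$$
\mathbf E_0[YT]=L^{-2}\mathbf E_0[h(T+Y)]=O(\Delta t_n).
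$$
Now (6.12) with $k=2$ gives $\mathbf E_0Y^2\lesssim\Delta t_n^2$.

The log-likelihood ratio of the two joint laws is $\sum_i\ell(\varepsilon_i)$. Under $F_\delta$ it has mean $O(n\delta^2)=o(1)$. By Hoeffding's inequality it exceeds 1 with probability at most $e^{-c/(n\delta^2)}$, which is at most $n^{-2}$ for small $c_1$. Hence
$$
\mathbf E_\delta Y^2\le e\,\mathbf E_0Y^2+t_n^2n^{-2}\lesssim\Delta t_n^2 .
$$

By (6.3) and (6.4), and since $\|Z_1\|_4\lesssim\delta$, we have $\|R^2-L^{-2}+Z_2\|_2\lesssim n^{-2/3}\lesssim\Delta^{1/2}$. The second identity in (6.13) thus gives $|\mathbf E_\delta[Y(T^2-1)]|\lesssim\Delta t_n$.

Finally, take $\mathbf E_\delta$ in the identity
$$
H_3(T+Y)=H_3(T)+3Y(T^2-1)+3Y^2T+Y^3 .
$$
The first term on the right has expectation $\delta s_3$. The preceding bounds and the tails of $T$ show that every other term has expectation $O(\Delta t_n^3)$. Hence $\Delta\ge c\delta|s_3|t_n^{-3}$, which is (b). $\square$

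**Proof of Theorem 3.3.** The upper bound is the Berry–Esseen theorem for $\bar\theta$.

For the lower bound, take $h\in\{0,1\}$ in (6.2), and put $\mu=1+hn^{-1/2}$. Let $\varepsilon_i=\mu(E_i-1)$, where the $E_i$ are standard exponential. Both error laws belong to $\mathcal F$, and $y_i+1=\mu E_i$. The most powerful tests of $h=0$ against $h=1$ therefore reject for large values of
$$
a'y=h+\mu\sqrt n(\bar E-1).
$$
By the Edgeworth expansion [Petrov (1975), Chapter VI], the distribution function of $\sqrt n(\bar E-1)$ is, uniformly in $x$,
$$
\Phi(x)-\frac{(x^2-1)\phi(x)}{3\sqrt n}+O(n^{-1}).
$$

Suppose that an estimator is within $\Delta\le n^{-1/2}$ of the oracle distribution in both cases. Then the test $\{\hat h>1\}$ has size at most $1-\Phi(1)+\Delta$ and power at least $1/2-\Delta$. The most powerful test of size $1-\Phi(1)+\Delta$ has critical value $1+O(\Delta+n^{-1})$. Its power is
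$$
\frac12-\frac{\phi(0)}{3\sqrt n}+O(\Delta+n^{-1}).
$$
Comparing the two powers gives $\Delta\ge cn^{-1/2}$. $\square$

**Proof of Theorem 5.1.** By Theorem 4.2, it suffices to show that $\mathbf P(\hat I\ne I)=O(n^{-4/3})$ uniformly. The Marcinkiewicz–Zygmund inequality gives
$$
\mathbf P(n^{-1/2}\|X'\varepsilon\|_\infty>n^\eta)\lesssim pn^{-r\eta}\lesssim n^{-4/3}.
$$
We may therefore work on the event where both $n^{-1/2}\|X'\varepsilon\|_\infty$ and $\sqrt n\|\tilde\beta-\beta\|_\infty$ are at most $n^\eta$.

For $j\in I$, put $\tilde s_j=\operatorname{sgn}(\beta_j)|\tilde\beta_j|^{-\gamma}$, which is $O(n^{b\gamma})$. Let $\beta^\circ$ vanish outside $I$ and satisfy
$$
\beta_I^\circ=\beta_I+(X_I'X_I)^{-1}(X_I'\varepsilon-\lambda_n\tilde s/2).
$$
By (C.1) and (C.4), $|\beta^\circ-\beta|\lesssim n^{\eta-1/2}=o(n^{-b})$. Thus $\beta^\circ$ has the same signs as $\beta$, and it satisfies the Karush–Kuhn–Tucker equations of (1.2) on $I$. For each column $X_j$ with $j\notin I$,
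$$
2|X_j'(y-X\beta^\circ)|\le Cn^{1/2+\eta}<\lambda_nn^{\gamma(1/2-\eta)}\le\lambda_n|\tilde\beta_j|^{-\gamma}.
$$
Since this inequality is strict and $X_I$ has full rank, $\beta^\circ$ is the unique minimizer of (1.2). Hence $\hat I=I$ on this event. $\square$
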